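# How Wide the Adaptive Return Interval Must Be for the Krasnoselskii-Mann Proximity Algorithm under Cardinality and Bounding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnoselskii-Mann Proximity Algorithm (KMPA) of Lin, He and Lai solves a convex Markowitz model whose expected return level moves in an interval $[\rho_1,\rho_2]$. They remark that it still reaches a critical point or a local solution when cardinality and bounding constraints are added. We show that this depends on the width of the interval. Suppose that exactly $K\ge2$ assets are held, with weights in $[l,u]$ where $0<l<1/K<u$, and that these constraints and the bounds on the level are enforced in the proximity step. Let $\Delta$ be the spread of the sample mean returns. If $\rho_2-\rho_1<l\Delta$, we construct for each momentum parameter an open set of feasible markets on which the KMPA fails for all step sizes allowed in the convex case: from the standard starting point, its iterates stay at distance at least $l$ from every feasible portfolio. This lower bound on the width is sharp. If $\rho_2-\rho_1\ge l\Delta$, the market is feasible and generic, and the returns satisfy an explicit size condition, then with sufficiently small step sizes the KMPA exchanges at most $2K$ assets and converges to a local solution.

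## 1. Introduction

Mean-variance portfolio optimization, introduced by Markowitz [1], minimizes risk at a prescribed expected return. Brodie et al. [2] add $\ell^1$-regularization to its sample version. Lin, He and Lai [3] go on to make the return level a variable. Their Markowitz Portfolio with Adaptive Expected Return Level (MPAERL) is

$$
\min_{w\in\mathbb R^N,\ \rho\in\mathbb R}\ \frac1T\|Rw-\rho\mathbf 1\|_2^2+\tau\|w\|_1,\qquad \text{s.t. }\ \mu^\top w=\rho,\quad \mathbf 1^\top w=1,\quad \rho_1\le\rho\le\rho_2, \tag{1}
$$

where $R\in\mathbb R^{T\times N}$ holds the returns of $N$ assets over $T$ periods, $\mathbf 1$ is a vector of ones, and $\mu:=\frac1TR^\top\mathbf 1$. They solve (1) by the Krasnoselskii-Mann Proximity Algorithm (KMPA) and prove its convergence.

In practice, an investor often holds a prescribed number of assets and bounds each position. Section 4 of [3] remarks, without proof, that the KMPA extends to such nonconvex constraints, at the price of converging only to a critical point or a local solution. The extension is easy to implement, because the new proximity operator amounts to sorting and clipping. However, the convergence proof in [3] rests on nonexpansiveness, which is lost.

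We determine how far the remark holds when exactly $K\ge2$ assets are held with weights in $[l,u]$, where $0<l<1/K<u$, and all bounds on single variables are put into the proximity step. The answer involves the adaptive level, which [3] introduces for financial reasons. With $\Delta:=\max_i\mu_i-\min_i\mu_i$, the dividing line is

$$
\rho_2-\rho_1\ \ge\ l\,\Delta . \tag{2}
$$

The reason is that the multiplier of the return constraint ranks assets by their means. When the return is too small, the algorithm replaces its worst asset, held at weight $l$, by the best available one. This can raise the return by $l\Delta$ and so jump over a narrower interval. Our contributions are the following.

1) We prove that the width in (2) is necessary in the worst case (Theorem 5). Below it, for each momentum parameter and all large $N$, there is an open set of feasible markets on which the iterates from the standard starting point stay away from the feasible set. This holds for every pair of step sizes allowed in [3], however small, and it includes the classical fixed level $\rho_1=\rho_2$.

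2) We show that the same failure has probability tending to one in large markets with independent uniform returns, when the return interval lies in the top fraction $l$ of their range (Corollary 6).

3) We prove that the width in (2) is sufficient (Theorem 11). On a feasible generic market that satisfies (2) and the size condition (13), the KMPA with sufficiently small step sizes exchanges at most $2K$ assets and converges to a local solution. The starting point need not be feasible or close to a solution.

Section 2 reviews related works. Sections 3 and 4 describe the model and the algorithm. Section 5 proves the lower bound, and Section 6 proves the matching convergence result. Section 7 concludes, and the appendices contain two technical proofs.

## 2. Related Works

Chang et al. [4] add to the Markowitz model the cardinality and bounding constraints

$$
\sum_{i=1}^N z_i=K,\qquad l_iz_i\le w_i\le u_iz_i,\qquad z_i\in\{0,1\}.
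$$

They observe that the efficient frontier may become discontinuous and approximate it by heuristics. We use these constraints with bounds common to all assets. For related cardinality constrained models, Zhang et al. [5] apply a proximal alternating method to a relaxation, and Mousavi and Michailidis [6] develop a penalty decomposition method. The KMPA differs from both in keeping its step sizes fixed and enforcing the linear constraints through multipliers.

Condat [7] and Vũ [8] propose the primal-dual splitting method of which the convex KMPA is a relaxed instance. Condat et al. [9] enlarge its relaxation range when the smooth term is quadratic. These results require convexity.

Li and Pong [10] and Wang et al. [11] prove global convergence results for multiplier methods on nonconvex problems. They control the multipliers through a smooth block of variables and a surjectivity or range condition. Our model has no such block, since every variable in the budget equation is subject to the nonconvex constraint.

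The closest results concern the Douglas-Rachford method for nonconvex feasibility problems. Hesse et al. [12] prove local convergence for sparse affine feasibility. Bauschke and Noll [13] prove local convergence for finite unions of convex sets and give examples of cycling. Aragón Artacho et al. [14] obtain global convergence for a half-space and a finite set that meets it, whereas Bauschke et al. [15] characterize cycling for a hyperplane and a two-point set. An interval constraint lies between a hyperplane and a half-space. We locate the width at which the behavior of the KMPA changes, in the presence of an objective function, a budget equation and momentum.

We also borrow three ideas. Projection onto a symmetric sparse set by sorting is studied by Beck and Hallak [16]. The limit process in Section 6 follows the two-time-scale and differential inclusion methods of stochastic approximation [17, 18]. The last step of Theorem 11 reduces the iteration to one convex piece, as in [13].

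## 3. MPAERL Model with Cardinality and Bounding Constraints

Throughout, $2\le K<N$, $0<l<1/K<u$, $0<\rho_1\le\rho_2$ and $\tau\ge0$. We call the matrix $R$ a *market* and put $\Sigma:=\frac1TR^\top R-\mu\mu^\top$. A *support* is a set $S\subset\{1,\dots,N\}$ of $K$ elements, whose assets are said to be *held*. Define

$$
\mathcal B_S:=\{w:\ l\le w_i\le u\text{ for }i\in S,\ \ w_i=0\text{ for }i\notin S\},\qquad \mathcal C:=\bigcup_S\mathcal B_S .
$$

We study model (1) with the additional constraint $w\in\mathcal C$. With $v:=(w,\rho)$, it reads

$$
\min_v\ f(v)+g(v),\qquad\text{s.t. }\ Dv\ge d, \tag{3}
$$

where

$$
f(v):=w^\top\Sigma w+(\mu^\top w-\rho)^2,\qquad g(v):=\tau\|w\|_1+\iota_{\mathcal C}(w)+\iota_{[\rho_1,\rho_2]}(\rho), \tag{4}
$$

and $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere. The function $f$, the matrix $D$ and the vector $d$ are those of [3], so that

$$
c(v):=d-Dv=\big(\rho-\mu^\top w,\ \ 1-\mathbf 1^\top w,\ \ \mu^\top w-\rho,\ \ \mathbf 1^\top w-1,\ \ \rho_1-\rho,\ \ \rho-\rho_2\big)^\top . \tag{5}
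$$

Only $g$ has changed. We write $L$ for the Lipschitz constant of $\nabla f$.

A portfolio $w\in\mathcal B_S$ is *fully invested* if $\mathbf 1^\top w=1$. The returns $\mu^\top w$ of these portfolios fill a nonempty interval $[r_{\min}(S),r_{\max}(S)]$. We call $S$ *low* if $r_{\max}(S)<\rho_1$, *high* if $r_{\min}(S)>\rho_2$, and *feasible* otherwise. If model (3) is feasible, the support with the $K$ largest means is not low, and the support with the $K$ smallest means is not high.

The sets $\mathcal B_S$ are compact and pairwise disjoint. Hence a solution of (3) with $\mathcal C$ replaced by one $\mathcal B_S$ is a local solution of (3).

A market is *generic* if the means $\mu_i$ are distinct and no support has $r_{\max}(S)=\rho_1$ or $r_{\min}(S)=\rho_2$. The vectors $\mu$ that violate this lie in finitely many hyperplanes.

## 4. Krasnoselskii-Mann Proximity Algorithm

Fix $\varrho\in(-1,1)$ and $\delta>0$, and let $\theta_k:=\varrho k/(k+\delta)$ and $\vartheta:=|\varrho|$. With step sizes $\beta,\eta>0$, the KMPA for model (3) is

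$$
\begin{cases}
\tilde v^k\in\operatorname{prox}_{\beta g}\big(v^k-\beta(\nabla f(v^k)+D^\top y^k)\big),\\[2pt]
\tilde y^k=\min\{0,\ y^k+\eta(D(2\tilde v^k-v^k)-d)\},\\[2pt]
(v^{k+1},y^{k+1})=(1+\theta_k)(\tilde v^k,\tilde y^k)-\theta_k(v^k,y^k).
\end{cases} \tag{6}
$$

Here $\operatorname{prox}_{\beta g}(x)$ is the set of minimizers of $\beta g+\frac12\|\cdot-x\|_2^2$, and minima and maxima of vectors are componentwise. A *run* is any sequence that satisfies (6). We write $S_k$ for the support of $\tilde w^k$. Since $\theta_0=0$, we have $(v^1,y^1)=(\tilde v^0,\tilde y^0)$.

The *standard starting point* of [3] is $w^0=\mathbf 1/N$, $\rho^0=(\rho_1+\rho_2)/2$, $y^0=Dv^0$. We call the step sizes *admissible* if

$$
\beta L\le2\qquad\text{and}\qquad\beta\eta\|D\|_2^2\le1 . \tag{7}
$$

Every pair allowed by the convergence theorem of [3] is admissible.

On a fixed feasible support, the model is a solvable convex quadratic program, so it has a Karush-Kuhn-Tucker (KKT) pair. We recall the following case of Theorem 3.1 of [7] and its proof, which shows that the unrelaxed iteration is averaged nonexpansive in the norm below.

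**Lemma 1.** *Replace $\mathcal C$ by $\mathcal B_S$ for a feasible support $S$, and suppose that $\beta\eta\|D\|_2^2+\frac{\beta L}{2(1-\vartheta)}<1$. Then iteration (6), started from any point at any index, converges to a KKT pair. Moreover, for every KKT pair $(v^*,y^*)$, the quantity*

$$
\tfrac1\beta\|v^k-v^*\|_2^2-2\langle D(v^k-v^*),y^k-y^*\rangle+\tfrac1\eta\|y^k-y^*\|_2^2
$$

*is nonincreasing in $k$.*

To make (6) explicit, we put $s:=\beta\eta$, $Y^k:=-\beta y^k$, $\tilde Y^k:=-\beta\tilde y^k$, and

$$
p_k:=Y^k_2-Y^k_4,\qquad q_k:=Y_1^k-Y_3^k,\qquad a^k:=p_k\mathbf 1+q_k\mu-\beta\big(\nabla_wf(v^k)+\tau\mathbf 1\big). \tag{8}
$$

Thus $p_k$ and $q_k$ are the scaled multipliers of the budget and return equations. We call $a_i^k$ the *force* on asset $i$ and $w_i^k+a_i^k$ its *score*. The force on the level is $b_k:=-q_k+Y_5^k-Y_6^k-\beta\partial_\rho f(v^k)$. The dual step becomes

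$$
\tilde Y^k-Y^k=\max\{s\,c(2\tilde v^k-v^k),\ -Y^k\}. \tag{9}
$$

**Proposition 2.** *The vector $\tilde w^k$ is a point of $\mathcal C$ nearest to $w^k+a^k$. It is obtained by keeping $K$ largest scores, clipping them to $[l,u]$, and setting the other entries to zero. The level $\tilde\rho^k$ is $\rho^k+b_k$ clipped to $[\rho_1,\rho_2]$.*

**Proof.** The first and last statements follow from (5), (6) and the identity $\|w\|_1=\mathbf 1^\top w$ on $\mathcal C$. Holding an asset with score $x$ lowers the squared distance by $\max_{l\le z\le u}(2zx-z^2)$. Since $l>0$, this is strictly increasing in $x$. ∎

The next proposition collects the estimates that survive without convexity. Let $e^k:=\tilde w^k-w^k$, so that $w^{k+1}=\tilde w^k+\theta_ke^k$, and let $\Gamma:=2(Ku+\rho_2)/(1-\vartheta)$.

**Proposition 3.** *Every run satisfies the following for all $k\ge1$.*

*(i) $\|w^k\|_1+|\rho^k|\le\Gamma$. Consequently $\|c(2\tilde v^k-v^k)\|_\infty\le\Gamma'$, where $\Gamma'$ depends only on $\Gamma$ and an upper bound for $\|\mu\|_\infty$.*

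*(ii) $\|\tilde Y^k-Y^k\|_\infty\le\Gamma's$ and $Y^k\ge-\Gamma's\mathbf 1$.*

*(iii) $\|e^{k+1}\|_2^2\le\vartheta^2\|e^k\|_2^2+2\langle a^{k+1},\tilde w^{k+1}-\tilde w^k\rangle$.*

*(iv) If asset $h$ belongs to both or neither of $S_k$ and $S_{k+1}$, then*

$$
|e_h^{k+1}|^2\le\vartheta^2|e_h^k|^2+2a_h^{k+1}(\tilde w_h^{k+1}-\tilde w_h^k),\qquad |e_h^{k+1}|\le|e_h^k|+|a_h^{k+1}-a_h^k|. \tag{10}
$$

*If it belongs to neither, then $|e_h^{k+1}|\le|e_h^k|$. The inequalities (10) also hold with $\tilde\rho^k-\rho^k$, $\tilde\rho^k$, $b_k$ in place of $e_h^k$, $\tilde w_h^k$, $a_h^k$.*

*(v) If $\|e^k\|_\infty\le l/4$ and any two entries of $a^{k+1}$ differ by less than $l/2$, then $S_{k+1}=S_k$.*

**Proof.** See Appendix 8.1. ∎

## 5. Lower Bound on the Width of the Return Interval

We first show that with small steps the KMPA never buys an asset of intermediate mean after its first iteration. It matters that the constants do not depend on $N$, because in the large markets below all admissible step sizes are small.

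**Proposition 4.** *Fix $K,l,u,\rho_1,\rho_2,\tau,\varrho$ and numbers $H,\gamma>0$. There are $n_0\ge K$ and $\varepsilon_0>0$, independent of $N$ and $T$, with the following property. Suppose that all entries of $\mu$ and $\Sigma$ lie in $[-H,H]$ and that $\beta,\beta\eta\le\varepsilon_0$, and consider a run from the standard starting point. Let $h\notin S_0$ be such that at least $n_0$ assets have mean at least $\mu_h+\gamma$, and at least $n_0$ have mean at most $\mu_h-\gamma$. Then $h\notin S_k$ and $w_h^k=0$ for all $k\ge1$.*

**Proof.** The constants in $O(\cdot)$ depend only on the fixed quantities. By (8), (9) and Proposition 3 (i) and (ii), for $k\ge1$ we have

$$
\|a^k-p_k\mathbf 1-q_k\mu\|_\infty+|p_{k+1}-p_k|+|q_{k+1}-q_k|+|p_1|+|q_1|=O(\varepsilon_0). \tag{11}
$$

We shall choose a large integer $J$, then a small $\kappa>0$, and finally $n_0$ and $\varepsilon_0$.

We first claim that $S_k=S_{k-1}$ whenever $k\ge1$ and $|q_k|\le\kappa$. Since $w^1=\tilde w^0$ and $\|a^1\|_\infty=O(\varepsilon_0)$, we have $S_1=S_0$ and $\|e^1\|_2=O(\varepsilon_0)$. Now let $k\ge2$ and $k_0:=\max\{1,k-J\}$. For small $\varepsilon_0$, (11) gives

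$$
\|a^j-p_k\mathbf 1\|_\infty\le2H\kappa\qquad\text{for }k_0\le j\le k .
$$

We require $2H\kappa<l/4$.

There is an index $j_0\in[k_0,k-1]$ with $\|e^{j_0}\|_2^2=O(1/J+\kappa)$. If $k\le J$, take $j_0=1$. Otherwise, summing Proposition 3 (iii) gives

$$
(1-\vartheta^2)\sum_{j=k-J}^{k-1}\|e^j\|_2^2\le\|e^{k-J}\|_2^2+2p_k\mathbf 1^\top(\tilde w^{k-1}-\tilde w^{k-J})+O(J\kappa).
$$

The first term on the right is $O(1)$, and so is the second if $|p_k|\le\Gamma+u+1$. For larger $|p_k|$, all held weights in the window are clipped to the same bound, so the second term vanishes. This yields $j_0$.

For $j_0\le j<k$, if $\|e^j\|_2\le l/4$, then Proposition 3 (v) and (iv) give $S_{j+1}=S_j$ and $\|e^{j+1}\|_2\le\|e^j\|_2+4H\kappa\sqrt K$. The resulting bound on these residuals is $O(\sqrt{1/J+\kappa}+J\kappa)$. We choose $J$ and then $\kappa$ to make it at most $l/4$, which proves the claim.

We now argue by induction on $k$. Suppose that $h\notin S_0\cup\dots\cup S_{k-1}$, so that $w_h^k=0$. If $|q_k|\le\kappa$, the claim gives $h\notin S_k$. Otherwise at least $n_0$ assets $i$ satisfy $q_k(\mu_i-\mu_h)\ge\gamma\kappa$. At most $2\Gamma/(\gamma\kappa)$ of them have $w_i^k<-\gamma\kappa/2$. Each of the others has a score that exceeds the score of $h$ by at least $\gamma\kappa/2-O(\varepsilon_0)>0$. With $n_0\ge K+2\Gamma/(\gamma\kappa)$, Proposition 2 gives $h\notin S_k$. ∎

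It remains to build a market in which an asset of intermediate mean is indispensable.

**Theorem 5.** *Fix $K,l,u,\rho_1,\rho_2,\tau,\varrho,\delta$ and a number $\Delta_0$ with*

$$
\rho_2-\rho_1<l\Delta_0 .
$$

*For every $T\ge2$ and all sufficiently large $N$, there is an open set $\mathcal U\subset\mathbb R^{T\times N}$, containing a market of spread $\Delta_0$, on which the following holds. Model (3) is feasible, but for all admissible step sizes, every run from the standard starting point satisfies*

$$
\|w^k-w\|_\infty\ge l\qquad\text{for all }k\ge1\text{ and all feasible }(w,\rho).
$$

*If $\varrho\le0$, this holds for every $N\ge2K+1$ and all $\beta,\eta>0$.*

In particular, no cluster point of the iterates is feasible, so none is a critical point or a local solution.

**Proof.** Choose $x_-$ with $\max\{0,\rho_2-l\Delta_0\}<x_-<\rho_1$, and put

$$
x_+:=x_-+\Delta_0,\qquad x_0:=x_-+K(\rho_1-x_-).
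$$

Since $\rho_1-x_-<l\Delta_0$ and $Kl<1$, we have $x_-<x_0<x_+$. Let $\gamma:=\frac12\min\{x_0-x_-,x_+-x_0\}$.

Give asset $1$ the mean $x_0$. Divide the other assets into groups $G_-$ and $G_+$ with means $x_-$ and $x_+$, each of size at least $\lfloor(N-1)/2\rfloor$. Take $\zeta\in\mathbb R^T$ with $\mathbf 1^\top\zeta=0$ and $\|\zeta\|_2^2=T$, and take $\chi:=\epsilon(2,1,\dots,1)^\top$ with any $0<\epsilon<1/2$. The market $R:=\mathbf 1\mu^\top+\zeta\chi^\top$ has these means and has $\Sigma=\chi\chi^\top$.

A fully invested portfolio without asset $1$ has return $x_-<\rho_1$ or at least $x_-+l\Delta_0>\rho_2$. On the other hand, equal weights on asset $1$ and on $K-1$ assets of $G_-$ give the return $\rho_1$. As $l<1/K<u$, the same support also gives returns on both sides of $\rho_1$. Hence $R$ has an open neighborhood $\mathcal U$ on which:

- (a) model (3) is feasible, and every feasible portfolio has $w_1\ge l$;
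- (b) $\mu_i<\mu_1-\gamma$ on $G_-$, $\mu_i>\mu_1+\gamma$ on $G_+$, and all means lie in $(x_-/2,2x_+)$;
- (c) $0<\Sigma_{ih}<\Sigma_{1h}<1$ for all $i\ne1$ and all $h$.

By (a), it suffices to prove that asset $1$ is never held. By (8), there is a scalar $p'$ such that

$$
a^k=p'\mathbf 1+q'\mu-2\beta\Sigma w^k,\qquad q':=q_k+2\beta(\rho^k-\mu^\top w^k). \tag{12}
$$

Suppose that $w^k$ is nonnegative and nonzero, and that $w^k_1$ is a smallest entry. By (b) and (c), every asset of $G_+$ has a larger score than asset $1$ if $q'\ge0$, and every asset of $G_-$ does if $q'\le0$. Thus $1\notin S_k$.

This argument applies to $k=0$. If $\varrho\le0$, then $w^k$ is a convex combination of $\tilde w^0,\dots,\tilde w^{k-1}$ for $k\ge1$, so by induction it applies to every $k$, whatever the step sizes.

For general $\varrho$, note that $L\ge2\|\mu\|_2^2\ge Nx_-^2/2$ and $\|D\|_2^2\ge2N$. Admissible step sizes therefore satisfy $\beta\le4/(Nx_-^2)$ and $\beta\eta\le1/(2N)$. For large $N$, Proposition 4 applies with $h=1$ and $H=\max\{1,2x_+\}$. ∎

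For $\varrho\le0$, the proof uses nothing about $p'$ and $q'$. In that case no other rule for updating the multipliers or the level can repair the algorithm. We next show that the failure also occurs in random markets.

**Corollary 6.** *Fix $T$ and all parameters except $N,\beta,\eta$. Let the entries of $R$ be independent and uniform on $[x_-,x_+]$, where*

$$
x_+-l(x_+-x_-)<\rho_1\le\rho_2<x_+ .
$$

*With probability tending to one as $N\to\infty$, model (3) is feasible and the distance bound of Theorem 5 holds for all admissible step sizes and all runs from the standard starting point.*

**Proof.** Choose $\gamma>0$ with $x_+-2\gamma>\rho_2$ and $x_+-l(x_+-x_-)+2\gamma<\rho_1$. Call an asset extreme if its mean is within $2\gamma$ of $x_-$ or $x_+$. A fully invested portfolio of extreme assets has return above $\rho_2$ or below $\rho_1$. So every feasible portfolio holds a nonextreme asset.

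The means are independent and have a positive density on $(x_-,x_+)$. Hence, with probability tending to one, at least $n_0$ of them lie within $\gamma$ of each endpoint, and $\|\mu\|_2^2$ is at least a constant times $N$. The latter makes all admissible step sizes small enough for Proposition 4. Moreover, $K$ distinct means in $(x_-,x_+)$ with average $\rho_1$ give a feasible support, and so do all nearby $K$-tuples. Thus the model is feasible with probability tending to one.

Up to a multiple of $\mathbf 1$, (12) gives $a^0/\beta=4(\rho^0-\mu^\top w^0)\mu-2\Sigma w^0$. By the law of large numbers, $Rw^0\to\frac12(x_-+x_+)\mathbf 1$ in probability. Therefore $\|\Sigma w^0\|_\infty\to0$, and $\rho^0-\mu^\top w^0$ has a positive limit because $l<1/2$. So $S_0$ consists of extreme assets with probability tending to one. By Proposition 4, no nonextreme asset is ever held. ∎

## 6. Convergence Analysis of KMPA

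In this section we assume that the market is generic, that model (3) is feasible, and that $M:=\max\{\rho_2,\|\mu\|_\infty\}$ satisfies

$$
2M^2<\min\left\{\frac{1-Kl}{1+Kl},\ \frac{l+(K-1)u-1}{l+(K-1)u+1}\right\}. \tag{13}
$$

This asks that $Kl<1<l+(K-1)u$ with a margin of order $M^2$. For example, when $K=10$, $l=0.01$ and $u=1$, it holds for all $M\le0.6$.

We study the limit of small steps. Consider a sequence of runs with $\beta\to0$ and $s\to0$ whose starting points lie in a bounded set. In each run, assign to iteration $k\ge1$ the time

$$
t_k:=s\sum_{j=1}^{k-1}(1+\theta_j).
$$

Interpolate $Y^k$ linearly in this time, and extend $\tilde v^k$ as a constant on $[t_k,t_{k+1})$. Let $k_1<k_2<\cdots$ be the indices with $S_k\ne S_{k-1}$, and put $t_{k_\nu}:=\infty$ if there are fewer than $\nu$ of them.

By Proposition 3, the interpolated multipliers are uniformly Lipschitz, and their initial values tend to zero. A diagonal argument gives a subsequence along which:

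- the multipliers converge locally uniformly to a Lipschitz function $Y(t)$;
- the functions $\tilde v$ converge weak-* in $L^\infty$ to some $v(t)=(w(t),\rho(t))$;
- each $t_{k_\nu}$ converges to some $\sigma_\nu\in[0,\infty]$;
- the support $S_0$, and each $S_{k_\nu}$ with $\sigma_\nu<\infty$, is eventually the same in all runs.

Put $\sigma_0:=0$. For finite $\sigma_\nu$, we call $(\sigma_\nu,\sigma_{\nu+1})$ a *phase* and write $S$ for its support. We consider times $t<\sup_\nu\sigma_\nu$ and define

$$
p:=Y_2-Y_4,\quad q:=Y_1-Y_3,\quad a_h:=p+q\mu_h,\quad m:=\mathbf 1^\top w,\quad r:=\mu^\top w .
$$

**Proposition 7.** *The limit has the following properties.*

*(i) $Y(0)=0$, $Y\ge0$ and $Y_5=Y_6=0$. Almost everywhere, $\dot Y_i\ge c_i(v)$, with equality if $Y_i>0$, and*

$$
\dot p=\alpha(1-m),\qquad\dot q=\alpha'(\rho-r),\qquad\text{where }\alpha(t),\alpha'(t)\in\{1,2\}. \tag{14}
$$

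*(ii) Every phase has positive length. Almost everywhere in a phase, $v(t)$ minimizes $p(1-\mathbf 1^\top w)+q(\rho-\mu^\top w)$ over $\mathcal B_S\times[\rho_1,\rho_2]$. In particular, for $h\in S$,*

$$
w_h=u\ \text{ if }a_h>0,\qquad w_h=l\ \text{ if }a_h<0,\qquad\rho=\rho_1\ \text{ if }q>0. \tag{15}
$$

*(iii) Throughout a phase, $q(\mu_j-\mu_i)\le l$ for all $i\in S$ and $j\notin S$.*

*(iv) At the end of a finite phase, $q\ne0$, and the support changes by a single exchange. The held asset $i$ with the smallest force is replaced by the unheld asset $j$ with the largest force. At that time $q(\mu_j-\mu_i)=l$ and $a_i<0$.*

*(v) $|p|\le M|q|$.*

**Proof.** See Appendix 8.2. ∎

We call an exchange *upward* if $q>0$ and *downward* if $q<0$. An *excursion* is a maximal open interval on which $q\neq0$.

Let $\mathcal Z$ be the set of vectors $(z_1,z_2,z_1,z_2,0,0)^\top$ with $z_1,z_2\ge0$. By (5), they are orthogonal to every $c(v)$. For $Z\in\mathcal Z$, Proposition 7 (i) and (ii) give, almost everywhere,

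$$
\begin{aligned}
\frac12\frac{d}{dt}\|Y-Z\|_2^2&\le\langle Y-Z,c(v)\rangle=p(1-m)+q(\rho-r)\\
&\le\min\big\{q(\rho_1-r_{\max}(S)),\ q(\rho_2-r_{\min}(S))\big\}.
\end{aligned} \tag{16}
$$

**Lemma 8.** *A positive excursion starts on a low support, and a negative excursion starts on a high support.*

**Proof.** At the start of an excursion, $q=0$, so $p=0$ by Proposition 7 (v). The value $Z$ of $Y$ at that time therefore lies in $\mathcal Z$. By Proposition 7 (iv), the support does not change near that time. If the statement failed, the right side of (16) would be nonpositive shortly afterwards. Then $Y$ would remain equal to $Z$, contradicting $q\ne0$. ∎

The next proposition is where the width of the interval enters.

**Proposition 9.** *If (2) holds, an upward exchange never produces a high support.*

**Proof.** Let the exchange at time $\sigma$ replace $i\in S$ by $j$, so that $i$ has the smallest mean in $S$. Let $w'$ have weight $l$ on $i$ and weight $(1-l)/(K-1)$ on each other asset of $S$. By (13), $w'$ is a fully invested point of $\mathcal B_S$. Its return is

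$$
r'=l\mu_i+(1-l)\bar\mu,
$$

where $\bar\mu$ is the average mean over $S\setminus\{i\}$. It suffices to prove that $r'\le\rho_1$. Indeed, moving the weight $l$ from $i$ to $j$ then gives a return of at most $\rho_1+l\Delta\le\rho_2$ on the new support.

By Proposition 7 (iii) and (iv), shortly before $\sigma$ we have $0<q\le q(\sigma)$ and $a_i<0$. Among these times there is one, say $t''$, at which the almost everywhere statements of Proposition 7 hold and $\dot q\ge0$. By (14) and (15), at that time $w_i=l$ and $r\le\rho_1$. We distinguish three cases at $t''$.

*Case 1: $m\ge1$.* Since $q>0$ and the means are distinct, (15) shows that the weights on $S$ are nondecreasing in the means. Chebyshev's sum inequality gives $r\ge l\mu_i+(m-l)\bar\mu$. If $\bar\mu\ge0$, then $r'\le r\le\rho_1$. If $\bar\mu<0$, then $\mu_i<0$ as well, so $r'<0<\rho_1$.

*Case 2: $m<1$ and $p\ge0$.* Proposition 7 (ii) gives $p(1-m)+q(\rho_1-r)\le q(\rho_1-r')$. Hence $r'\le r\le\rho_1$.

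*Case 3: $m<1$ and $p<0$.* We show that this case cannot occur. Let $x:=-p(t'')/q(t'')>0$, and define $\omega(z):=u$ for $z>x$ and $\omega(z):=l$ for $z\le x$. For $h\in S$, (15) gives $w_h(t'')\ge\omega(\mu_h)$, with equality unless $\mu_h=x$. As $x>0$, it follows that

$$
\sum_{h\in S}\omega(\mu_h)<1,\qquad\sum_{h\in S}\mu_h\,\omega(\mu_h)\le\rho_1. \tag{17}
$$

Let $t'$ be the start of the current excursion. All exchanges between $t'$ and $t''$ are upward, and both $\omega(z)$ and $z\omega(z)$ are nondecreasing. So (17) holds for every support used in $(t',t'')$.

Consider $\phi:=p+xq$, which vanishes at $t'$. At almost every time in $(t',t'')$ with $\phi<0$, each held asset with $\mu_h\le x$ has a negative force and hence weight $\omega(\mu_h)$. Each other held asset has a positive mean and weight at most $\omega(\mu_h)$. By (17), $m<1$ and $r\le\rho_1$ at such a time, so $\dot\phi>0$ by (14). Thus $\phi$ cannot become negative, that is, $\phi\ge0$ on $[t',t'']$. However, $\phi(t'')=0$, and (14) gives $\dot\phi(t'')>0$. This is a contradiction. ∎

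**Proposition 10.** *If (2) holds, the limit has at most $2K$ exchanges, each of which brings in an asset with one of the $K$ smallest or $K$ largest means. The last support is feasible, and $(p(t),q(t))\to0$ as $t\to\infty$.*

**Proof.** Suppose that a positive excursion starts at some time. By Lemma 8, the support is then low. As long as the support is not high, Lemma 8 keeps $q\ge0$. So the next exchange is upward, and by Proposition 9 its result is again not high. By induction, $q\ge0$ from then on. Hence all downward exchanges precede all upward ones.

An upward exchange brings in an asset that is among the $K$ with the largest means and removes one that is not. So there are at most $K$ upward exchanges, and likewise at most $K$ downward ones. In particular, there is a last phase, which is infinite. Let $S$ be its support.

We claim that $Y$ is bounded. By the first paragraph, either $q\ge0$ eventually or $q\le0$ always. Suppose that $q\ge0$ eventually. If $S$ is not low, (16) with $Z=0$ proves the claim. If $S$ is low, it is not the support with the $K$ largest means, so $q$ and $p$ are bounded by Proposition 7 (iii) and (v). Where $Y_1+Y_3>|q|$, both $Y_1$ and $Y_3$ are positive, so their sum has derivative $c_1+c_3=0$. Therefore $Y_1+Y_3\le\sup|q|$, and similarly $Y_2+Y_4\le\sup|p|$. The case $q\le0$ is the same with "high" and "smallest" in place of "low" and "largest". This proves the claim.

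If $S$ were not feasible, the compact convex set $c(\mathcal B_S\times[\rho_1,\rho_2])$ would miss the nonpositive orthant. By separation, some $\pi\ge0$ would satisfy $\langle\pi,c(v)\rangle\ge1$ for all $v\in\mathcal B_S\times[\rho_1,\rho_2]$. Proposition 7 (i) would give $\frac d{dt}\langle\pi,Y\rangle\ge1$, contradicting the claim.

So $S$ is feasible. By genericity, $r_{\max}(S)>\rho_1$ and $r_{\min}(S)<\rho_2$. The right side of (16) is then at most a negative constant times $|q|$, so $|q|$ is integrable. Since $q$ is Lipschitz, it tends to zero, and so does $p$. ∎

We can now return to the algorithm itself.

**Theorem 11.** *Suppose that the market is generic, model (3) is feasible, condition (13) holds, and*

$$
\rho_2-\rho_1\ge l\Delta .
$$

*Fix $\varrho\in(-1,1)$, $\delta>0$ and a bounded set of starting points. There is $\varepsilon>0$ such that, whenever $\beta\le\varepsilon$ and $\beta\eta\le\varepsilon$, every run from this set has the following properties.*

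*(i) The support changes at most $2K$ times. Each change exchanges one asset for an asset with one of the $K$ smallest or $K$ largest means.*

*(ii) The support does not change after iteration $1/(\varepsilon\beta\eta)$.*

*(iii) The sequence $(v^k,y^k)$ converges, and the limit of $v^k$ is a local solution of model (3).*

**Proof.** Suppose not. For each $n$, take a run that violates the statement with $\varepsilon=1/n$, and pass to a subsequence as above. Let $S$ be the last support of the limit. We show that, for large $n$, the $n$-th run also keeps $S$ forever.

Choose $\kappa>0$ so small that $\kappa':=2(1+M)\kappa$ satisfies

$$
\kappa'<l/4\qquad\text{and}\qquad4Ku\kappa'\le(1-\vartheta^2)l^2/16 .
$$

By Proposition 10, the last phase contains a time $t^*$ with $|p|+|q|\le\kappa$. Then $\|Y(t^*)-Z\|_2\le\kappa$ for some $Z\in\mathcal Z$. Choose indices $k^*$ with $t_{k^*}\to t^*$. For large $n$ we have $S_{k^*}=S$, and $e^{k^*}\to0$ by Step 2 of Appendix 8.2.

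Fix a KKT pair $(v^*,y^*)$ for the support $S$. Since the first four constraints form opposite pairs, $(v^*,y^*-Z/\beta)$ is also a KKT pair. Its scaled multiplier is $Y^*:=Z-\beta y^*$. The monotone quantity of Lemma 1 for this pair, multiplied by $\beta s$, is

$$
E_k:=s\|v^k-v^*\|_2^2+2s\langle D(v^k-v^*),Y^k-Y^*\rangle+\|Y^k-Y^*\|_2^2 .
$$

It satisfies $E_k\ge(1-s\|D\|_2^2)\|Y^k-Y^*\|_2^2$ and $E_{k^*}\le\kappa^2+o(1)$.

Suppose that $S_j=S$ for $k^*\le j\le k$ and that $\|e^k\|_2\le l/4$. These iterations coincide with those of the convex problem on $S$, so $E_{k+1}\le E_{k^*}$. Hence $|p_{k+1}|$ and $|q_{k+1}|$ are at most $\sqrt2\kappa+o(1)$, uniformly in $k$. For large $n$ this gives $\|a^{k+1}\|_\infty\le\kappa'$. Proposition 3 (v) and (iii) now yield

$$
S_{k+1}=S,\qquad\|e^{k+1}\|_2^2\le\vartheta^2l^2/16+4Ku\kappa'\le l^2/16 .
$$

By induction, $S_k=S$ for all $k\ge k^*$.

Lemma 1 now gives (iii), and Propositions 7 and 10 give (i). Finally, $k^*\le1+t_{k^*}/((1-\vartheta)s)\le n/s$ for large $n$, which gives (ii). This contradicts the choice of the runs. ∎

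Theorems 5 and 11 show that the factor $l$ in (2) is exact. Given any smaller ratio $(\rho_2-\rho_1)/\Delta_0$, we may scale $\rho_1,\rho_2,\Delta_0$ down until (13) holds on $\mathcal U$. The generic markets in $\mathcal U$ then satisfy every hypothesis of Theorem 11 other than (2), and the KMPA fails on them for arbitrarily small step sizes.

The experiments of [3] use $[\rho_1,\rho_2]=[0.03,0.1]$. For this interval, (2) and (13) hold whenever $\|\mu\|_\infty\le0.1$, $K\ge3$, $Kl\le0.96$ and $l+(K-1)u\ge1.05$. By contrast, a fixed return level never satisfies (2) on a generic market.

We end this section with two remarks on the hypotheses. First, distinct means cannot simply be dropped. Let $N=2K$. Let the first $K$ columns of $R$ be identical with mean $x_-<\rho_1$, and let the last $K$ be identical with mean $x_+>\rho_2$. The model is feasible if $x_-+\Delta/K\in[\rho_1,\rho_2]$, and $(\rho_2-\rho_1)/\Delta$ can be arbitrarily close to $1$. Start from the standard point and break ties by smallest index. By symmetry, each $S_k$ is one of the two groups, so the run cannot converge to a feasible point.

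Second, a condition such as $l+(K-1)u>1$ is needed. If $l+(K-1)u<1$, every held weight of a fully invested portfolio is at least $1-(K-1)u>l$. The construction of Theorem 5 then works for all widths below $(1-(K-1)u)\Delta_0$.

## 7. Conclusion

Under cardinality and bounding constraints, the adaptive return level affects whether the KMPA converges at all. If the return interval is narrower than $l\Delta$, the algorithm can stay away from the feasible set for every admissible choice of step sizes. At width $l\Delta$ or more, on feasible generic markets satisfying (13), sufficiently small step sizes lead to a local solution after at most $2K$ exchanges.

The results have several limitations. The step size bound in Theorem 11 comes from a compactness argument and depends on the market, and we do not show that the default step sizes of [3] meet it. The limit is only a local solution, and it holds only initial assets and assets with extreme means. Apart from Theorem 5 with $\varrho\le0$, our proofs use the clipping of the level in the proximity step. We also leave open the case $l=0$ and the case of bounds that vary between assets.

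## 8. Appendices

### 8.1. Proof of Proposition 3

(i) We have $\|\tilde v^k\|_1\le Ku+\rho_2$, $v^1=\tilde v^0$ and $\|v^{k+1}\|_1\le2\|\tilde v^k\|_1+\vartheta\|v^k\|_1$. The first bound follows by induction, and the second follows from (5).

(ii) Since $Y^1=\tilde Y^0\ge0$, the second bound holds for $k=1$. By (9), the second bound at $k$ implies the first at $k$. Since $Y^{k+1}=\tilde Y^k+\theta_k(\tilde Y^k-Y^k)$ and $\tilde Y^k\ge0$, the first bound at $k$ implies the second at $k+1$.

(iii) By Proposition 2, $\tilde w^{k+1}$ minimizes $\|z-w^{k+1}\|_2^2-2\langle a^{k+1},z\rangle$ over $z\in\mathcal C$. Compare it with $z=\tilde w^k$ and use $w^{k+1}-\tilde w^k=\theta_ke^k$.

(iv) At both indices, coordinate $h$ is projected onto the same interval, namely $[l,u]$ or $\{0\}$. Denote this projection by $\Pi$. The first inequality of (10) follows as in (iii). The function $F(x):=\Pi(x+a_h^k)-x$ is nonincreasing and $1$-Lipschitz. Since $F(w_h^k)=e_h^k$ and $w_h^{k+1}=w_h^k+(1+\theta_k)e_h^k$, there is $\lambda\in[0,1]$ with

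$$
F(w_h^{k+1})=\big(1-\lambda(1+\theta_k)\big)e_h^k .
$$

Thus $|F(w_h^{k+1})|\le|e_h^k|$. Replacing $a_h^k$ by $a_h^{k+1}$ changes $F$ by at most $|a_h^{k+1}-a_h^k|$, and does not change it if the interval is $\{0\}$. The argument for the level is the same, with the interval $[\rho_1,\rho_2]$.

(v) We have $w_i^{k+1}\ge3l/4$ for $i\in S_k$ and $w_j^{k+1}\le l/4$ for $j\notin S_k$. So each asset of $S_k$ has a strictly larger score than each asset outside it. ∎

### 8.2. Proof of Proposition 7

All limits are taken along the chosen subsequence of runs. By (8), $a_h^k-a_h(t_k)\to0$ uniformly on bounded time intervals. On such intervals the forces $a_h^k$ and $b_k$ are bounded, and their one-step increments are $O(s+\beta)=o(1)$.

**Step 1: the multipliers.** We have $Y(0)=0$, and $Y\ge0$ by Proposition 3 (ii). By (9),

$$
Y^{k+1}-Y^k\ \ge\ (1+\theta_k)s\,c(2\tilde v^k-v^k)=(t_{k+1}-t_k)\,c(\tilde v^k)-sD(v^{k+1}-v^k),
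$$

with equality in each coordinate where $Y^k_i>\Gamma's$. When we sum over $k$, the last term telescopes to $O(s)$. Passing to the limit gives $\dot Y_i\ge c_i(v)$ almost everywhere, with equality where $Y_i>0$.

Also $\dot Y_i=0$ almost everywhere on $\{Y_i=0\}$. Thus, almost everywhere, $\dot Y_i=c_i(v)$ if $c_i(v)\ge0$, and $\dot Y_i\in\{c_i(v),0\}$ otherwise. Since $c_3=-c_1$ and $c_4=-c_2$, this gives (14). Since $\rho(t)\in[\rho_1,\rho_2]$, we have $c_5,c_6\le0$, so $Y_5=Y_6=0$. This proves (i).

**Step 2: the residuals.** Let $1\le k\le k'$ be indices, depending on the run, with $t_{k'}$ bounded. Suppose that asset $h$ is held at all or none of the indices $k,\dots,k'$. We claim that

$$
\limsup|e_h^{k'}|\le\limsup|e_h^k|,\qquad\text{and}\qquad e_h^{k'}\to0\ \text{ if }k'-k\to\infty. \tag{18}
$$

Suppose that $k'-k\to\infty$, and fix $J$. Over the last $J$ indices the force is constant up to $o(1)$. Summing the first inequality of (10) therefore gives

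$$
(1-\vartheta^2)\sum_{j=k'-J+1}^{k'}|e_h^j|^2\le|e_h^{k'-J+1}|^2+2u|a_h^{k'}|+o(1).
$$

The upper limit of the right side is bounded independently of $J$. The second inequality of (10) gives $|e_h^{k'}|\le|e_h^j|+o(1)$ for each $j$ in the sum. Hence $\limsup|e_h^{k'}|^2=O(1/J)$ for every $J$, which proves the second assertion.

If $k'-k$ is bounded, the first assertion follows directly from the second inequality of (10). The general case follows by passing to subsequences. The same proof applies to $\tilde\rho^k-\rho^k$.

**Step 3: a phase of positive length.** By (18), all residuals tend to zero uniformly on compact subintervals of such a phase. There, $\tilde w^k$ is the projection of $w^k+a^k$ onto the convex set $\mathcal B_S$, so

$$
\langle a^k,z-\tilde w^k\rangle\le\langle e^k,z-\tilde w^k\rangle=o(1)\qquad\text{for }z\in\mathcal B_S .
$$

The analogous inequality holds for the level, whose force tends to $-q$. The forces converge uniformly, so we may pass to the weak limit, testing against the finitely many vertices. This gives the minimizing property in (ii), and hence (15).

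If $i\in S$, $a_i(t)<0$ and $t_k\to t$, then eventually $w_i^k+a_i^k<\tilde w_i^k$, which forces $\tilde w_i^k=l$. Thus $w_i^k\to l$, while $w_j^k\to0$ for $j\notin S$. Comparing scores gives

$$
a_j\le l+a_i\qquad\text{whenever }i\in S,\ j\notin S\text{ and }a_i<0. \tag{19}
$$

By continuity, (19) also holds at the finite endpoints of the phase.

Next, (14) gives $|\dot p|\ge|1-m|$ and $|\mu_h\dot q|\le2M^2(1+m)$. By (13), almost everywhere and for every asset $h$,

$$
\dot a_h<0\ \text{ if }m\ge l+(K-1)u,\qquad\dot a_h>0\ \text{ if }m=Kl. \tag{20}
$$

**Step 4: the exchanges.** We prove by induction that each phase has positive length and begins with $a_j<l$ for all $j\notin S$.

For the first phase, all forces vanish at time $0$. Since $w^1=\tilde w^0$ and $a^1\to0$, eventually $S_1=S_0$, and $e^1\to0$. If $\sigma_1$ were $0$, then $e^{k_1-1}\to0$ by (18), and $a^{k_1}\to0$. Proposition 3 (v) would exclude a change at $k_1$. So $\sigma_1>0$.

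Now consider a phase that satisfies the induction hypothesis. We first show that $a_j<l$ for all $j\notin S$ on its closure. Otherwise, consider the first time at which some such $a_j$ equals $l$. By (19), all held forces are nonnegative at that time. At least $K-1$ of them are positive, since they are distinct if $q\ne0$ and all equal to $l$ if $q=0$. By continuity and (15), $m\ge l+(K-1)u$ almost everywhere shortly before. By (20), $a_j$ is decreasing there, so it cannot reach $l$ from below. This bound and (19) prove (iii).

Suppose that the phase ends at a finite time $\sigma$, with the change occurring at index $k$. From here until the end of this step, forces without an iteration index are evaluated at $\sigma$. By (18), $e^{k-1}\to0$. Hence $w_h^k\ge l-o(1)$ for $h\in S$, and $w_h^k\to0$ for $h\notin S$. Since the support changes, some unheld force exceeds some held force by at least $l$. In particular $q\ne0$, so all forces are distinct.

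Let $i$ have the smallest held force and $j$ the largest unheld force. By (iii), $a_j-a_i=l$. Since $a_j<l$, we get $a_i<0$, so $\tilde w_i^{k-1}=l$ eventually and $w_i^k\to l$. The scores of $i$ and $j$ at index $k$ both tend to $a_j$. The score of any other held asset $h$ has lower limit at least $l+a_h>a_j$. The score of any other unheld asset $h$ tends to $a_h<a_j$. So the new support is $S':=(S\setminus\{i\})\cup\{j\}$, which proves (iv). All forces outside $S'$ are less than $l$.

It remains to show that the next phase has positive length. Suppose instead that the next change occurs at an index $k'$ with $t_{k'}\to\sigma$. Since $a_j<l$, we have $\tilde w_j^k=l$ eventually. Thus $|e_i^k|\to l$ and $|e_j^k|\to l$. By (18), at index $k'-1$ the residuals of $i$ and $j$ are at most $l+o(1)$ in absolute value. All other residuals tend to zero, because those assets have kept their status since the previous phase began. Consequently,

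$$
w_j^{k'}+a_j^{k'}\ge a_j+(1-\vartheta)l-o(1),\qquad w_i^{k'}+a_i^{k'}\le a_j-(1-\vartheta)l+o(1),
$$

and the other scores obey the same bounds as at index $k$. So $a_j$ strictly separates the scores of $S'$ from the rest, and $S_{k'}=S'$. This contradiction completes the induction and proves (ii), (iii) and (iv) for all phases.

**Step 5: the bound on $p$.** On an interval where all $N$ forces are negative, (15) gives $m=Kl$, so all forces increase by (20). As they start at zero, it follows that $\max_ha_h\ge0$ at all times. Where all forces are positive, $m=Ku$ and they all decrease, so likewise $\min_ha_h\le0$. Since $a_h=p+q\mu_h$, these two inequalities give $|p|\le M|q|$, which is (v). ∎
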